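# Semi-Supervised Conformal Prediction Below the Root-n Coverage Gap: The Exact Price of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) turns a trained model into prediction sets with a prescribed coverage rate. With few labeled calibration examples, however, the realized coverage varies widely between runs. SemiCP (Zhou et al., 2025) adds $N$ unlabeled examples to the $n$ labeled ones. It bounds the average coverage gap by $O(1/\sqrt N)$ plus an error term $\epsilon$, the discrepancy between the distributions of true and estimated scores. The same unknown term enters its coverage guarantee. We remove it from the guarantee and determine what this costs. Among thresholds with coverage at least $1-\alpha$ under every distribution, the minimax average coverage gap is

$$\sqrt{\frac{\alpha}{n+N}}+\min\Big\{\epsilon,\sqrt{\frac{\alpha}{n}}\Big\}+\sqrt{\frac{\alpha}{n\log(en\alpha)}}$$

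up to universal constants, for all $\alpha\le1/2$, $n\ge1/\alpha$ and $N$. We also find the optimal dependence on the pseudo-label error rate and on the gap tolerated when the estimated scores are wrong. For a fixed distribution and enough unlabeled data, the smallest attainable gap is asymptotically $\sigma/(e\sqrt{n\log n})$, where $\sigma^2$ is the semiparametric efficient variance. Finally, a tuning-free rule that is valid under exchangeability reproduces the fully labeled oracle when the pseudo-labels are correct.

## 1 Introduction

A prediction set is useful only if its stated coverage can be trusted. Split conformal prediction [2] guarantees coverage $1-\alpha$ on average over calibration sets. A user has just one calibration set, though, and with $n$ labeled examples its coverage typically misses the target by about $\sqrt{\alpha/n}$ [3].

Zhou et al. [1] proposed SemiCP to reduce this gap by calibrating on estimated scores of unlabeled examples as well. Their main theorem bounds the gap by $O(1/\sqrt{n+N})$ plus an error term. That term is unknown, does not shrink with $N$, and can push the marginal coverage below $1-\alpha$. This raises a basic question: *how small can the coverage gap be if the coverage guarantee must hold in full?*

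In this work, we answer the question with two calibration rules and matching lower bounds. The first rule proposes a threshold from the unlabeled data and uses the labels to audit it. It benefits from estimated scores that have the right distribution. The second rule transfers a rank from the estimated scores to the true ones. It benefits from estimated scores that are right example by example.

Our results are the following.

- **Full validity.** Both rules have marginal coverage at least $1-\alpha$ for every distribution and every unlabeled score (Theorems 1 and 3). Both apply to regression, and the second needs only exchangeability. These address the two limitations listed in [1].
- **The optimal error term.** We determine the minimax average coverage gap of valid rules in finite samples (Theorem 4, the main result). We also give its exact asymptotic value at each distribution, which is of order $1/\sqrt{n\log n}$ (Theorem 5).
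- **A sharp label threshold.** With correct pseudo-labels, a valid rule can have vanishing gap as $N\to\infty$ if $n\ge1/\alpha$, and in general only then (Theorem 3 and Proposition 6).

## 2 Related work

**Conformal prediction.** The calibration-conditional coverage of split CP follows a Beta law [3]. Vovk [4] showed that predictors valid for i.i.d. data can improve on conformal ones. His binary predictor certifies a fixed set from its number of calibration errors. The calculation is the same as for the average outgoing quality limit of Dodge and Romig [5], and our audit starts from this idea. We add the use of paired scores, a fallback with controlled gap, and the rates and lower bounds.

**Calibration with unlabeled or synthetic data.** Prediction-powered inference [6] corrects imputed quantities with labeled residuals, and has been applied to high-probability risk control [7]. We use the same residuals. Synthetic-powered methods [8, 9] stabilize coverage when synthetic scores are accurate, but allow worst-case coverage below $1-\alpha$. In return, the sets of [9] are never larger than those of split CP, a property we do not require. Other recent work uses unlabeled data for localized or conditional coverage [10, 11].

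The closest result on the gap itself is by Wang et al. [12]. They reweight the labeled scores and prove that the coverage error is asymptotically normal at scale $n^{-1/2}$. Their best variance, for $N\gg n$, is the $\sigma^2$ of our Theorem 5. Their finite-sample marginal guarantee, stated for known moments, is $1-\alpha-O(n^{-1/2})$. Our rules lose no coverage, and with a correct model our average gap is smaller by a factor of order $\sqrt{\log n}$.

**Tools from elsewhere.** Adjusting a quantile level with an auxiliary variable is an old idea in survey sampling [13]. The product statistic in our audit is a betting statistic [14]. Beating the root-$n$ rate at a trusted model is superefficiency in the sense of Hodges [15]. Our lower bounds adapt the change-of-measure arguments of Barankin [16] and Brown and Low [17] to a one-sided constraint.

## 3 Preliminaries

We observe labeled examples $(x_i,y_i)$ for $i\le n$ and unlabeled inputs $x_i$ for $n<i\le n+N$. The label space is arbitrary. Unless stated otherwise, these examples and the test example are i.i.d. from $P$, and

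$$0<\alpha\le1/2,\qquad n\alpha\ge1.$$

The letter $C$ denotes universal constants. For $\delta\in(0,1)$ we write $L=\log(7/\delta)$.

A real-valued score $S(x,y)$ and an unlabeled score $\tilde S(x)$ are fixed before calibration. The latter may use an independent random factor for each input. Examples are the score of the pseudo-label, the score of a label sampled from the model, and the nearest neighbor matching score of [1] with held-out neighbors. Write $s_i=S(x_i,y_i)$ and $\tilde s_i=\tilde S(x_i)$, with distribution functions $F_S$ and $F_{\tilde S}$.

A *rule* computes a possibly randomized threshold $\hat\tau\in[-\infty,\infty]$ from the calibration data and outputs $\{y:S(x,y)\le\hat\tau\}$. Split CP and SemiCP have this form. Some such restriction is needed, since guessing at random between the full and the empty set has zero gap. Define

$$G=F_S(\hat\tau)-(1-\alpha),\qquad \Delta_P=\mathbb E|G|,\qquad \Delta_P^+=\mathbb E\max(G,0).$$

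Thus $\Delta_P$ is the average coverage gap and $\Delta_P^+$ is its over-coverage part. A rule is *valid* if $\mathbb EG\ge0$ for every $P$.

The split conformal threshold $Q_a(z_1,\dots,z_l)$ is the $\lfloor a(l+1)\rfloor$-th largest of its arguments. Throughout, the $j$-th largest value is $+\infty$ when $j\le0$.

**The issue of the error term.** Let $\mathcal P$ be the set of distributions for which $F_S$ and $F_{\tilde S}$ are continuous. We use continuity to bound gaps, never to prove validity. The quality of $\tilde S$ is measured by

$$\epsilon(P)=\sup_t|F_S(t)-F_{\tilde S}(t)|,\qquad \eta(P)=\mathbb P\big(\tilde S(x)\ne S(x,y)\big).$$

Always $\epsilon(P)\le\eta(P)$. For the pseudo-label score, $\eta(P)$ is at most the classification error. For $\epsilon,\eta\in[0,1]$, let $\mathcal P(\epsilon,\eta)$ consist of those $P\in\mathcal P$ with $\epsilon(P)\le\epsilon$ and $\eta(P)\le\eta$.

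Theorems 1 and 2 of [1] state that SemiCP has marginal coverage at least $1-\alpha+\epsilon_{n,N}$ and that, with probability at least $1-\delta$,

$$|G-\epsilon_{n,N}|\le\sqrt{\frac{\log(2/\delta)}{2(n+N)}}+\frac1{n+N+1}.\tag{1}$$

Here $\epsilon_{n,N}=\frac N{n+N}(F_S-F_{\tilde S})(\hat\tau)$. It has size at most $\epsilon(P)$ and may be negative.

To state its replacement, fix $h\in[\sqrt{\alpha/n},\alpha]$. This is the order of gap we tolerate when $\tilde S$ is arbitrarily bad. Put

$$\bar\eta=\min(\eta,\alpha),\qquad \Lambda=\log\frac{enh^2}{\bar\eta}\ge1,\qquad \rho=\epsilon+\frac1n+\sqrt{\frac{\bar\eta}{n\Lambda}},\tag{2}$$

with $\Lambda=\infty$ if $\eta=0$.

## 4 Method

Section 4.1 treats estimated scores that are accurate in distribution. Section 4.2 treats estimated scores that are accurate on individual examples. Section 5 shows that one of the two rules is always rate-optimal.

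### 4.1 Audited calibration

The classical plan of [4, 5] shows the mechanism. Take $n=20$, $\alpha=0.1$, and a proposed threshold that is independent of the labeled data. Keep it if at most three labeled scores exceed it, and otherwise output $+\infty$. If the proposal miscovers at rate $p$, this rule miscovers at rate $p\,\mathbb P(\mathrm{Bin}(20,p)\le3)$. The maximum over $p$ is about $0.097$, so the rule is valid. When $p=0.1$, its average gap is about $0.013$, against $0.050$ for split CP.

That plan is useless when the proposal is wrong, and it ignores the pairing of $s_i$ with $\tilde s_i$. Our rule repairs both defects. Assume $N\ge n$. Choose an integer $2\le m<n$ and parameters $\beta\in(0,\alpha/2]$, $\gamma\in(0,1]$, $\lambda\in(0,1/2]$ and $v,t>0$. Let $\alpha_0=\alpha-\frac12\sqrt{\alpha/N}$, which is at least $\alpha/2$.

1. **Propose** $q=Q_{\alpha_0}(\tilde s_{n+1},\dots,\tilde s_{n+N})$.
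2. **Audit.** Let $g(x,z)=\mathbb P(\tilde S(x)>z)$, where the probability is over the random factor only. For $i\le m$, compute $\xi_i=\mathbf 1\{s_i>q\}-g(x_i,q)$. Set
$$W=b\prod_{i=1}^m(1+\lambda\xi_i),\qquad b=\frac{(1+\gamma)(1-1/m)^{m-1}}{m\lambda\beta}.$$
Draw $\omega$ uniformly from $[0,1]$, and reject the proposal if
$$\frac1m\sum_i\xi_i^2>\frac v{1+\gamma},\qquad\text{or}\qquad\Big|\frac1m\sum_i\xi_i\Big|>t,\qquad\text{or}\qquad W>\omega.$$
3. **Output** $q$ if it is not rejected. Otherwise output the fallback $Q_{\alpha_0-\beta}(s_{m+1},\dots,s_n)$.

The audit need not detect a small coverage deficit $\mu$ reliably. Rejecting with probability $\mu/\beta$ is enough, because the fallback over-covers by $\beta$.

Let $D=\frac{(1+\gamma)(1+\lambda)}{2(1-\lambda)}m\lambda^2v$. We call the parameters *admissible* if

$$m\beta t\ge2v,\qquad m\beta\gamma^2v\ge8t,\qquad \Big(\frac{2te^{D}}{\beta}\Big)^{\gamma}\le1-(1+\gamma)^{-\gamma}.\tag{3}$$

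These conditions do not involve $P$.

**Theorem 1 (Validity of the audit).** *With admissible parameters, the audited rule has marginal coverage at least $1-\alpha$ for every $P$, $S$ and $\tilde S$.*

Appendix B.1 contains the proof. The next theorem shows how much of (1) survives.

**Theorem 2 (Calibration-conditional coverage).** *There is a universal constant $\Lambda_0$ with the following property. Suppose that*

$$N\ge n,\qquad\bar\eta\ge1/n,\qquad\epsilon\le\sqrt{\bar\eta/n},\qquad\Lambda\ge\Lambda_0.\tag{4}$$

*Then the parameters*

$$\gamma=1,\quad m=\lfloor n/2\rfloor,\quad\beta=\frac h2,\quad v=48\Big(\bar\eta+\frac\Lambda n\Big),\quad t=6\sqrt{\frac{v\Lambda}n},\quad\lambda=\frac1{12n\rho}$$

*are admissible, and $\Delta_P\le Ch$ for every $P\in\mathcal P$. For $P\in\mathcal P(\epsilon,\eta)$,*

$$\Delta_P\le3\sqrt{\alpha/N}+C\rho,$$

*and with probability at least $1-\delta-C\rho/h$,*

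$$|G|\le\epsilon(P)+C\big(\sqrt{\alpha L/N}+L/N\big).$$

The proof is in Appendix B.2. The last bound has the form of (1), at the cost of an extra failure probability $C\rho/h$. Outside the range (4), the next rule has an average gap that is at least as good up to constants.

### 4.2 Rank matching

Compute $\tilde s_i$ for all $n+N$ inputs, including the labeled ones, and rank them with random tie-breaking. Let $k=\lfloor\alpha(n+N+1)\rfloor$, and let $K$ be the number of labeled examples among the top $k$. Set $c=2$ if $n\alpha\ge2$, and $c=n$ otherwise. Output

$$\hat\tau=\begin{cases}Q_\alpha(\tilde s_1,\dots,\tilde s_{n+N})&\text{if }\tilde s_i=s_i\text{ for all }i\le n,\\ \text{the }(K-c)\text{-th largest of }s_1,\dots,s_n&\text{otherwise.}\end{cases}\tag{5}$$

The shift $c$ in the second branch pays for the optimism of the first.

Let $\kappa=\kappa(P)$ be the probability that an example lies in the top $\alpha$ fraction of the population under exactly one of the two scores. Unlike $\eta(P)$, this can be small in regression.

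**Theorem 3 (Rank matching).**

*(a) Rule (5) has marginal coverage at least $1-\alpha$ whenever the $n+N+1$ examples, including their hidden labels, are exchangeable.*

*(b) If $\tilde s_i=s_i$ for all $i\le n+N$, it equals split CP run on all $n+N$ true labels.*

*(c) For $P\in\mathcal P$, with probability at least $1-\delta$,*

$$|G|\le C\psi(L),\qquad\text{where }\ \psi(L)=\sqrt{\frac{\alpha L}{n+N}}+\sqrt{\frac{\kappa L}n}+\frac Ln.$$

*If $\eta(P)\le\eta$, then $\kappa\le2\bar\eta$ and*

$$\Delta_P\le C\Big(\sqrt{\frac\alpha{n+N}}+\min\Big\{\bar\eta,\sqrt{\frac{\bar\eta}n}\Big\}\Big).\tag{6}$$

We prove this in Appendix B.3. The error term in (6) vanishes with $n$ for every unlabeled score, without the Lipschitz density assumption that [1] uses to control $\epsilon_{n,N}$.

## 5 Optimality

**The minimax coverage gap.** With the notation (2), define

$$R=\sqrt{\frac\alpha{n+N}}+\min\Big\{\bar\eta,\ \sqrt{\frac{\bar\eta}n},\ \epsilon+\frac1n+\sqrt{\frac{\bar\eta}{n\Lambda}}\Big\}.$$

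**Theorem 4 (Main theorem).** *Let $\alpha\le1/2$, $n\ge1/\alpha$, $N\ge0$, $\epsilon,\eta\in[0,1]$ and $h\in[\sqrt{\alpha/n},\alpha]$.*

*(a) For any $S$ and $\tilde S$, one of the two valid rules of Section 4 satisfies*

$$\sup_{P\in\mathcal P(\epsilon,\eta)}\Delta_P\le CR\qquad\text{and}\qquad\sup_{P\in\mathcal P}\Delta_P\le Ch.$$

*(b) There are scores $S,\tilde S$ for binary classification, depending only on $\alpha$, such that for any $A\ge1$, every valid rule with $\sup_{P\in\mathcal P}\Delta_P^+\le Ah$ satisfies*

$$\sup_{P\in\mathcal P(\epsilon,\eta)}\Delta_P\ge\frac R{CA}.$$

The proof is in Appendix B.4. Since $\Delta_P^+\le\alpha$ always, the choice $h=\alpha$ covers all valid rules. Taking also $\eta=1$, and using $\log(en\alpha)\le n\alpha$, gives the formula in the abstract. At the other extreme, $h=\sqrt{\alpha/n}$ keeps the worst-case gap of split CP up to a constant and still gives $\Lambda=\log(e\alpha/\bar\eta)$.

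The proof also shows that without validity the minimax gap is of order $\sqrt{\alpha/(n+N)}+\min\{\bar\eta,\sqrt{\bar\eta/n},\epsilon\}$. The price of validity is therefore exactly the replacement of $\epsilon$ by $\rho$.

**The exact constant at each distribution.** Fix $\alpha$, $S$ and $P$ with $F_S$ continuous. Choose $\tau_0$ with $F_S(\tau_0)=1-\alpha$, and put

$$\sigma^2=\mathbb E\,\mathrm{Var}\big(\mathbf 1\{S(x,y)>\tau_0\}\mid x\big).$$

**Theorem 5 (Exact asymptotics).** *Suppose $\sigma>0$. If $n\to\infty$ and $N/(n\log n)\to\infty$, then*

$$\inf_{\text{valid rules}}\Delta_P=(1+o(1))\,\frac{\sigma}{e\sqrt{n\log n}}.$$

*Audited rules attain this value when $\tilde S(x)$ is drawn from the conditional law of the score given $x$. The lower bound holds for every $N$. Every valid rule also has $(\mathbb EG^2)^{1/2}\ge(1+o(1))\,\sigma/\sqrt{en}$.*

Appendix B.5 gives the proof. So when $\sigma>0$, no valid rule has average gap $O(1/\sqrt N)$, even with a perfect model. For the example in Section 4.1, with $\sigma^2=\alpha(1-\alpha)$, the formula gives $0.014$.

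**The number of labels needed.** The standing assumption $n\alpha\ge1$ cannot be relaxed, as we show in Appendix B.6.

**Proposition 6.** *Let $n\alpha<1$. For the scores of Theorem 4(b), there is a $P\in\mathcal P(0,0)$ at which every valid rule has $\Delta_P\ge\alpha(1-n\alpha)^2/4$, for every $N$.*

## 6 Conclusion

Unlabeled data can stabilize conformal prediction without weakening its coverage guarantee. If the estimated scores are correct on every example, $1/\alpha$ labels suffice to match the oracle. If they are correct only in distribution, the average gap can be brought down to order $1/\sqrt{n\log n}$ and no further. Theorem 4 covers the cases in between.

**Limitations.** The audit uses i.i.d. sampling. Its optimal tuning needs bounds $\epsilon$ and $\eta$, although its validity and worst-case gap do not depend on those bounds being right. Its logarithmic gain is paid for by occasional large over-coverage, and by Theorem 5 it cannot carry over to the root-mean-square gap. The constants in Theorems 2–4 are large and not optimized. We do not analyze set sizes or unlabeled scores fitted on the calibration labels, and we report no experiments.

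## References

1. X. Zhou, Z. Shi, H. Zeng, X. Xia, B. Jing, H. Wei. Semi-supervised conformal prediction with unlabeled nonconformity score. arXiv:2505.21147, 2025.
2. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
3. V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.
4. V. Vovk. Inductive randomness predictors: beyond conformal. PMLR 266:6–33, 2025.
5. H. Dodge, H. Romig. Single sampling and double sampling inspection tables. *Bell System Technical Journal*, 1941.
6. A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
7. B.-S. Einbinder, L. Ringel, Y. Romano. Semi-supervised risk control via prediction-powered inference. arXiv:2412.11174, 2024.
8. M. Bashari, R. Lotan, Y. Lee, E. Dobriban, Y. Romano. Synthetic-powered predictive inference. arXiv:2505.13432, 2025.
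9. M. Bashari, Y. Lee, R. Lotan, E. Dobriban, Y. Romano. General synthetic-powered inference. ICML, 2026.
10. Y. Min, L. Peng, C. Zou. Stable localized conformal prediction via transduction. arXiv:2605.01452, 2026.
11. Q. Chen, B. Li. How synthetic labels improve conformal prediction: a perspective on conditional coverage. arXiv:2609.33482, 2026.
12. G. Wang, L. Peng, L. Liu, C. Zou. Moment-calibrated conformal prediction with side information. arXiv:2610.15268, 2026.
13. A. Kuk, T. Mak. Median estimation in the presence of auxiliary information. *JRSS B*, 1989.
14. I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
15. L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1953.
16. E. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.*, 1949.
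17. L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.

## Appendix A Notation and Lemmas

Write $z_+=\max(z,0)$. Consider the average of $l$ i.i.d. variables in $[-1,1]$, each with variance at most $v$. The probability that it deviates from its mean by at least $r$ in a given direction is at most $(1+lr^2/v)^{-1}$ by Cantelli's inequality. It is also at most $\exp(-lr^2/(2v+2r))$ by Bernstein's inequality.

The first lemma is standard [3].

**Lemma 1.** *Let $z_1,\dots,z_l$ be i.i.d. with distribution function $F$, and let $0\le a\le\alpha$. Then $1-F(Q_a(z_1,\dots,z_l))$ is stochastically at most a variable $B$, and equal to it in law if $F$ is continuous, where*

$$a-1/l\le\mathbb EB\le a,\qquad\mathrm{Var}\,B\le\alpha/l,$$

*and $\mathbb P\big(|B-a|>C(\sqrt{\alpha L/l}+L/l)\big)\le2e^{-L}$ for all $L\ge1$.*

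*Proof.* Let $j=\lfloor a(l+1)\rfloor$. By the quantile transform, we may take $B$ to be the $j$-th smallest of $l$ uniform variables, with $B=0$ if $j=0$. Its law is $\mathrm{Beta}(j,l+1-j)$, which gives the moments.

Let $r\ge2/l$. Since $|j-la|\le1$, the event $|B-a|>r$ forces the empirical distribution function of the uniforms to deviate by at least $r/2$, either downward at $a+r$ or upward at $a-r$. Bernstein's inequality bounds each probability by $\exp(-lr^2/(8\alpha+12r))$. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. in $[-1,1]$ with mean $\mu$ and second moment $w$. Let $\pi$ be the probability that the audit rejects.*

*(a) Under (3), $(1-\pi)\mu\le\pi\beta$ and $(1-\pi)|\mu|\le\beta$.*

*(b) If $|\mu|\le t/2$ and $w\le v/(1+\gamma)^2$, then*

$$\pi\le e^{-m\gamma^2v/16}+2e^{-mt^2/(8v+4t)}+be^{m\lambda|\mu|}.$$

*Proof.* (a) Let $O=\pi/(1-\pi)\in[0,\infty]$. Both $\xi_i$ and $\xi_i^2$ have variance at most $w$.

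If $w>v$, acceptance requires the average of the $\xi_i^2$ to fall at least $\gamma w/2$ below its mean. Cantelli's inequality then gives $O\ge m\gamma^2w/4$. If $|\mu|\ge2t$, acceptance requires the average of the $\xi_i$ to deviate by at least $|\mu|/2$ in the direction of zero, so $O\ge m\mu^2/(4w)$. Hence $O\ge|\mu|/\beta$ in each of the following cases.

- If $w\le v$ and $|\mu|\ge2t$, use $m\beta t\ge2v$.
- If $w>v$ and $|\mu|<2t$, use $m\beta\gamma^2v\ge8t$.
- If $w>v$ and $|\mu|\ge2t$, the geometric mean of the two bounds is $m\gamma|\mu|/4$. Multiplying the first two conditions of (3) gives $m\beta\gamma\ge4$.

Both claims follow in these cases.

It remains to treat $w\le v$ and $|\mu|<2t$. The third condition of (3) gives $2t\le\beta$, so the second claim holds. The first is trivial if $\mu\le0$. For $\mu>0$ we show that $\pi\ge\mu/\beta$.

The AM–GM inequality, applied to $z\ge0$ and $m-1$ copies of $1/(m-1)$, gives $(1+z)^m\ge mz(1-1/m)^{1-m}$. Therefore

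$$\bar W:=\mathbb EW=b(1+\lambda\mu)^m\ge(1+\gamma)\mu/\beta.$$

The variable $Y=(1+\lambda\xi_1)/(1+\lambda\mu)$ has mean $1$ and variance at most $\lambda^2v$, and $Y\ge(1-\lambda)/(1+\lambda)$. On this range the second derivative of $y^{1+\gamma}$ is at most $\gamma(1+\gamma)(1+\lambda)/(1-\lambda)$. Taylor's theorem gives $\mathbb EY^{1+\gamma}\le1+\gamma D/m$, so $\mathbb E(W/\bar W)^{1+\gamma}\le e^{\gamma D}$.

Let $\mathbb E^*$ denote expectation reweighted by $W/\bar W$. Jensen's inequality for the convex function $z\mapsto(1+z)^{-1/\gamma}$ gives

$$\pi\ge\mathbb E\min(W,1)\ge\bar W\,\mathbb E^*(1+W^\gamma)^{-1/\gamma}\ge\bar W(1+\mathbb E^*W^\gamma)^{-1/\gamma}\ge\big(\bar W^{-\gamma}+e^{\gamma D}\big)^{-1/\gamma}.$$

Now $\bar W^{-\gamma}\le(1+\gamma)^{-\gamma}(\beta/\mu)^\gamma$. By (3) and $\mu<2t$, we also have $e^{\gamma D}\le(1-(1+\gamma)^{-\gamma})(\beta/\mu)^\gamma$. The sum is at most $(\beta/\mu)^\gamma$, as required.

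(b) Apply Bernstein's inequality to the $\xi_i^2$, with variance bound $v/(1+\gamma)^2$ and deviation $\gamma v/(1+\gamma)^2$. Apply it to the $\xi_i$, with variance bound $v$ and deviation $t/2$. Finally, $\mathbb P(W>\omega)\le\mathbb EW\le be^{m\lambda|\mu|}$. ∎

For $P\in\mathcal P$, the variables $U_i=1-F_S(s_i)$ and $V_i=1-F_{\tilde S}(\tilde s_i)$ are uniform, and $\kappa=\mathbb P(\mathbf 1\{U_i\le\alpha\}\ne\mathbf 1\{V_i\le\alpha\})$. Let $U_{(j)}$ be the $j$-th smallest of $U_1,\dots,U_n$, with $U_{(j)}=0$ for $j\le0$.

**Lemma 3.** *For $P\in\mathcal P$, $j\in\{0,\dots,4\}$ and $L\ge1$,*

$$\mathbb P\big(|U_{(K-j)}-\alpha|>C\psi(L)\big)\le4e^{-L}.$$

*Consequently $\mathbb E|U_{(K-j)}-\alpha|\le C\psi(1)$.*

*Proof.* Let $n_U(z)$ and $n_V(z)$ count the indices $i\le n$ with $U_i\le z$ and $V_i\le z$, respectively. Then $K=n_V(B)$, where $B$ is the $k$-th smallest of $V_1,\dots,V_{n+N}$. Take $r=C_1\psi(L)$, with $C_1\ge64$ large enough that Lemma 1 gives $\mathbb P(|B-\alpha|>r)\le2e^{-L}$. Suppose $|B-\alpha|\le r$.

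- If $U_{(K-j)}>\alpha+2r$, then $\alpha+2r<1$ and $n_U(\alpha+2r)-n_V(\alpha+r)<0$.
- If $U_{(K-j)}<\alpha-2r$, then $\alpha-2r>0$ and $n_V(\alpha-r)-n_U(\alpha-2r)\le4$.

Each difference is a sum of $n$ i.i.d. variables in $[-1,1]$, with mean $r$ and second moment at most $\kappa+3r$. Since $nr/2\ge4$, Bernstein's inequality bounds each probability by $\exp(-nr^2/(8\kappa+28r))\le e^{-L}$. Integrating the tail with $\psi(L)\le L\psi(1)$ gives the expectation bound. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 1

Condition on the unlabeled scores and put $a=1-F_{\tilde S}(q)$. The residuals $\xi_i$ are then i.i.d. with mean $\mu=F_{\tilde S}(q)-F_S(q)$, and the proposal miscovers with probability $a+\mu$. The fallback is independent of the audit. By Lemma 1 it miscovers with probability at most $\alpha_0-\beta$.

By Lemma 2(a), the conditional miscoverage is at most

$$(1-\pi)(a+\mu)+\pi(\alpha_0-\beta)\le(1-\pi)a+\pi\alpha_0\le\alpha_0+(a-\alpha_0)_+.$$

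With $B$ from Lemma 1,

$$\mathbb E(a-\alpha_0)_+\le\mathbb E(B-\mathbb EB)_+\le\tfrac12\sqrt{\alpha/N}=\alpha-\alpha_0.$$

The marginal miscoverage is therefore at most $\alpha$. ∎

### B.2 Proof of Theorem 2

Keep the notation of B.1. For $P\in\mathcal P$, Lemma 1 and $N\alpha\ge1$ give $\mathbb E|a-\alpha|\le3\sqrt{\alpha/N}$. Applying Lemma 1 to the fallback as well, we obtain for any parameters

$$\Delta_P\le3\sqrt{\frac\alpha N}+\mathbb E[(1-\pi)|\mu|]+\mathbb E[\pi]\Big(\beta+\frac12\sqrt{\frac\alpha N}+\sqrt{\frac\alpha{n-m}}+\frac1{n-m}\Big).\tag{7}$$

*Admissibility.* We have $h=e^{(\Lambda-1)/2}\sqrt{\bar\eta/n}$. Since $\bar\eta\ge1/n$, it follows that $nh\ge e^{(\Lambda-1)/2}$ and $v\le96\Lambda\bar\eta$. Also $m\ge n/3$, $\lambda\le1/12$ and $\rho^2\ge v/(48n\Lambda)$. These give

$$t\le v,\qquad m\beta\ge\tfrac16e^{(\Lambda-1)/2},\qquad t/\beta\le200\Lambda e^{-\Lambda/2},\qquad D\le\Lambda/4.$$

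Take $\Lambda_0=42$. Then $2te^D/\beta\le400\Lambda e^{-\Lambda/4}\le1/2$, which is the third condition of (3). The second follows from $m\beta\ge8$ and $t\le v$. For the first, $m\beta t\ge mt^2\ge12v\Lambda$.

*Worst case.* Since $1/n\le\sqrt{\alpha/n}\le h$, the last bracket in (7) is at most $Ch$. Lemma 2(a) bounds the middle term by $\beta$. Thus $\Delta_P\le Ch$.

*The class $\mathcal P(\epsilon,\eta)$.* Here $|\mu|\le\epsilon\le\min(t/2,\alpha)$. By Jensen's inequality over the random factor,

$$\mathbb E[\xi_1^2\mid q]\le\mathbb P\big(\mathbf 1\{s_1>q\}\ne\mathbf 1\{\tilde s_1>q\}\mid q\big)\le\min(\eta,\,2a+\epsilon).$$

If $a\le2\alpha$, this is at most $5\bar\eta\le v/4$. Moreover $m\lambda\epsilon\le1$ and $b\le144\rho/h$. Lemma 2(b) then gives

$$\pi\le3e^{-\Lambda}+eb\le C\rho/h,$$

because $\rho/h\ge\Lambda^{-1/2}e^{-(\Lambda-1)/2}\ge e^{-\Lambda}$. By Chebyshev's inequality, $\mathbb P(a>2\alpha)\le1/(N\alpha)\le\rho/h$. Hence $\mathbb E\pi\le C\rho/h$, and (7) gives the bound on $\Delta_P$.

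On acceptance, $|G|\le|a-\alpha|+\epsilon(P)$. The tail bound of Lemma 1 gives the last claim. ∎

### B.3 Proof of Theorem 3

*Part (a).* Attach to each of the $M=n+N+1$ examples its two scores and a tie-breaker. Condition on this unordered population. The labeled, unlabeled and test roles are then assigned uniformly at random. Call an example *wrong* if its two scores differ.

Let $H$ be the $k$ examples with the largest $\tilde s$ in the whole population. Let $J$ consist of the $n$ labeled examples and the test example. Put $K^+=|J\cap H|$, so that $\mathbb EK^+=(n+1)k/M$. Let $Z$ count the $i\in J$ that would be missed if $i$ were the test example and the rest of $J$ were labeled. The miscoverage probability is $\mathbb EZ/(n+1)$.

Three facts hold for every choice of the test example $i\in J$.

1. We have $K\le K^+$. There is equality if $i\notin H$. If $i\in H$, removing it lets only one other example into the top $k$.
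2. If the first branch of (5) misses $i$ and $i$ is not wrong, then $\tilde s_i$ exceeds the $k$-th largest of the other estimated scores. So $i\in H$.
3. If the second branch misses $i$, then at most $K^+-c$ members of $J$, counting $i$, have true score at least $s_i$. At most $(K^+-c)_+$ members of $J$ have this property.

If $J$ has no wrong member, fact 2 gives $Z\le K^+$. Otherwise the first branch is used only when the test example is the sole wrong member of $J$, and so

$$Z\le(K^+-c)_++\mathbf 1\{J\text{ has exactly one wrong member}\}.$$

If that sole member lies in $H$, then $K^+\ge1$ and again $Z\le K^+$. Let $\mathcal E$ be the event that $J\setminus H$ has exactly one wrong member. In all cases,

$$Z\le K^++\mathbf 1_{\mathcal E}\big(1-\min(K^+,c)\big).\tag{8}$$

We may assume $\mathbb P(\mathcal E)>0$. Given $\mathcal E$, the other $n$ members of $J$ are a uniform sample without replacement from the examples that are in $H$ or are not wrong. Thus $K^+$ is conditionally hypergeometric, with mean $\nu\ge nk/M$ and variance at most $\nu$.

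If $n\alpha\ge2$, then $k\ge\frac23\alpha M$, so $\nu\ge4/3$. Hence

$$\mathbb E[(2-K^+)_+\mid\mathcal E]\le\tfrac12\big(\sqrt{\nu+(\nu-2)^2}-\nu+2\big)\le1.$$

The last term of (8) then has nonpositive mean, and $\mathbb EZ\le(n+1)\alpha$.

If $1\le n\alpha<2$, then $c=n$, and $K^+\le n$ on $\mathcal E$. The last term of (8) has conditional mean $1-\nu\le n(\alpha-k/M)$. Therefore

$$\mathbb EZ\le(n+1)k/M+n(\alpha-k/M)\le(n+1)\alpha.$$

*Part (b)* is immediate from (5).

*Part (c).* The events $\{U_1\le\alpha\}$ and $\{V_1\le\alpha\}$ both have probability $\alpha$. So their two set differences both have probability $\kappa/2\le\alpha$. Up to null sets, the events say that $s_1$ and $\tilde s_1$ exceed two fixed numbers. One of the differences is therefore contained in $\{s_1\ne\tilde s_1\}$. This proves $\kappa\le2\bar\eta$.

By monotonicity we may now take $\eta=\eta(P)$. Let $B$ be as in Lemma 3. The first branch has $|G|\le|B-\alpha|+\eta$. It is taken with probability at most $e^{-n\eta}$, which is at most $e^{-L}$ unless $\eta<L/n$. The second branch has $|G|=|U_{(K-2)}-\alpha|$ if $n\alpha\ge2$, and $|G|=\alpha<2/n$ otherwise. Lemmas 1 and 3 give

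$$\mathbb P(|G|>C\psi(L))\le7e^{-L}=\delta.$$

Integrating yields $\Delta_P\le C\psi(1)$, which proves (6) when $\bar\eta\ge1/n$.

Suppose $\bar\eta<1/n$. Then $\eta=\bar\eta$ and $\psi(1)\le\sqrt{\alpha/(n+N)}+3/n$. The first branch contributes at most $2\sqrt{\alpha/(n+N)}+\eta$ to $\Delta_P$. If $n\alpha<2$, the second contributes at most $n\eta\alpha\le2\eta$. Otherwise, by a union bound and symmetry, it contributes at most

$$n\,\mathbb E\big[|U_{(K-2)}-\alpha|\,\mathbf 1\{s_1\ne\tilde s_1\}\big].$$

Replace example 1 by an independent copy, and mark the resulting quantities with primes. Then $|K-K'|\le1$, and the order statistics shift by at most one position. Hence

$$U'_{(K'-4)}\le U_{(K-2)}\le U'_{(K')}.$$

The two outer variables are independent of example 1. By Lemma 3, the contribution is at most $Cn\eta\,\psi(1)\le C(\sqrt{\alpha/(n+N)}+\eta)$. ∎

### B.4 Proof of Theorem 4

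*Part (a).* If (4) holds, then $\rho\le3\sqrt{\bar\eta/n}\le3\bar\eta$ and $2N\ge n+N$. Theorems 1 and 2 give the claim.

If any condition in (4) fails, then $\min\{\bar\eta,\sqrt{\bar\eta/n}\}\le C(\sqrt{\alpha/(n+N)}+\rho)$. So (6) gives $\Delta_P\le CR$ for rank matching on $\mathcal P(\epsilon,\eta)$. With $\eta=1$, (6) also gives $\Delta_P\le C\sqrt{\alpha/n}\le Ch$ on $\mathcal P$.

*Part (b).* Let $x\in[0,1]$, $y\in\{0,1\}$ and $\tau_0=1-\alpha$. Define

$$S(x,0)=\tilde S(x)=x,\qquad S(x,1)=2\tau_0-x.$$

Put $I_-=(\tau_0-\alpha,\tau_0]$ and $I_+=(\tau_0,1]$. For $0\le d\le u\le\alpha$, define $P_{u,d}$ as follows. The input $x$ is uniform, and $\mathbb P(y=1\mid x)$ equals $u/\alpha$ on $I_-$, $d/\alpha$ on $I_+$, and $0$ elsewhere.

With $\mu=u-d$, the score has density $1-\mu/\alpha$ on $I_-$, density $1+\mu/\alpha$ on $I_+$, and density $1$ on the rest of $[0,1]$. Call its distribution function $F_\mu$. Then $P_{u,d}\in\mathcal P(\mu,u+d)$.

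Fix a rule and let $T=(F_0(\hat\tau)-\tau_0)_+\in[0,\alpha]$. Since $F_\mu(\tau_0)=\tau_0-\mu$, the density bounds give

$$F_\mu(\hat\tau)-\tau_0\le-\mu+(1+\mu/\alpha)T,\qquad \mu\le|F_\mu(\hat\tau)-\tau_0|+2|F_0(\hat\tau)-\tau_0|.$$

By the first inequality, validity implies

$$\mathbb E_{u,d}T\ge\frac{\alpha\mu}{\alpha+\mu}\ge\frac\mu2.\tag{9}$$

The second gives a two-point bound. Suppose two distributions have score laws $F_0$ and $F_\mu$, and their calibration data have $\chi^2$-divergence at most $1$. Their total variation distance is then at most $1/2$, so one of them has $\Delta_P\ge\mu/6$.

Write $\Delta^*=\sup_{\mathcal P(\epsilon,\eta)}\Delta_P$.

*Step 1: the oracle term.* Let $y\equiv0$, and draw $x$ from $F_0$ or from $F_\mu$, with $\mu=\frac12\sqrt{\alpha/(n+N)}$. Both distributions lie in $\mathcal P(0,0)$. Their divergence is $(1+2\mu^2/\alpha)^{n+N}-1\le1$. Hence $\Delta^*\ge\frac1{12}\sqrt{\alpha/(n+N)}$.

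This finishes the proof if $\eta=0$. Otherwise put $u=\bar\eta/2$ and $p=u/\alpha\le1/2$. Let $\mathbb E_0$ denote expectation under $P_{u,u}\in\mathcal P(0,\eta)$, so that $\Delta^*\ge\mathbb E_0T$. Let $K_\pm\sim\mathrm{Bin}(n,\alpha)$ count the labeled inputs in $I_\pm$. All remaining distributions have uniform inputs, so the unlabeled data do not enter any likelihood ratio.

*Step 2: the term $\epsilon$.* Compare $P_{u,u}$ with $P_{u,u-\mu}$, for $\mu=\frac14\min\{\epsilon,\bar\eta,\sqrt{\bar\eta/n}\}$. Both lie in $\mathcal P(\epsilon,\eta)$. The divergence per labeled example is $\mu^2/(u(1-p))\le1/(4n)$, so the total is at most $1$. Hence $\Delta^*\ge\mu/6$.

*Step 3: the term $1/n$.* Take $\mu=\min(u,1/n)$. The likelihood ratio of the data under $P_{u,u-\mu}$ against $P_{u,u}$ is at most $(1+2\mu/\alpha)^{K_+}$. This is at most $e^6$ when $K_+\le3\alpha/\mu$. Since $n\alpha\le\alpha/\mu$, Chebyshev's inequality gives $\mathbb P(K_+>3\alpha/\mu)\le\mu/(4\alpha)$. By (9), $\mu/2\le e^6\,\mathbb E_0T+\mu/4$. Hence $\Delta^*\ge\min(\bar\eta,1/n)/C$.

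*Step 4: the logarithmic term.* Let $\rho_0=\sqrt{\bar\eta/(n\Lambda)}$. We show that $\Delta^*\ge\min(\bar\eta,\rho_0)/(CA)$. By Step 3 we may assume $\rho_0\ge64/n$.

For $\theta\in[0,1]$, modify $P_{u,u}$ by replacing the label probability $p$ on $I_-$ with $pe^{\theta-\varphi(\theta)}$, where $\varphi(\theta)=\log(1-p+pe^\theta)$. The result is $P_{u+\mu_\theta,u}$, with

$$\mu_\theta=\frac{u(1-p)(e^\theta-1)}{1+p(e^\theta-1)}\in\Big[\frac{\bar\eta\theta}8,\ \bar\eta\theta\Big].$$

Write $\mathbb E_\theta$ for its expectation. Its likelihood ratio is $\mathcal L_\theta=\exp(\theta Y-K_-\varphi(\theta))$, where $Y$ counts the labeled examples in $I_-$ with label $1$. Set

$$z=\frac1{n\rho_0}\le1,\qquad r=2\Lambda\ge2,\qquad\theta=\frac zr,\qquad\mathcal E=\{K_-\le2n\alpha\}.$$

Note that $\bar\eta z=\Lambda\rho_0$ and $n\bar\eta z^2=\Lambda$. We need three estimates.

First, (9) gives $\mathbb E_\theta T\ge\rho_0/32$. Chebyshev's inequality gives $\alpha\,\mathbb P(\mathcal E^c)\le1/n\le\rho_0/64$. Thus $\mathbb E_0[T\mathcal L_\theta\mathbf 1_{\mathcal E}]\ge\rho_0/64$.

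Second, $\varphi(\theta)\ge p\theta$ and $\varphi(z)\le p(z+z^2)$. So on $\mathcal E$,

$$\mathcal L_\theta^r=\mathcal L_z\,e^{K_-(\varphi(z)-r\varphi(\theta))}\le\mathcal L_z\,e^{2n\alpha pz^2}=\mathcal L_z\,e^\Lambda.$$

Third, $\sup|F_0-F_{\mu_z}|=\mu_z\le\Lambda\rho_0$, and $h=\rho_0\sqrt{\Lambda e^{\Lambda-1}}$. The constraint on $\Delta^+$ and the inequality $\Lambda\le e^{\Lambda-1}$ give

$$\mathbb E_zT\le Ah+\Lambda\rho_0\le A\rho_0e^\Lambda.$$

Combining the three estimates by Hölder's inequality,

$$\frac{\rho_0}{64}\le(\mathbb E_0T)^{1-1/r}\big(\mathbb E_0[T\mathcal L_\theta^r\mathbf 1_{\mathcal E}]\big)^{1/r}\le e\,(\mathbb E_0T)^{1-1/r}(A\rho_0)^{1/r}.$$

Since $r\ge2$, we conclude that $\mathbb E_0T\ge\rho_0/((64e)^2A)$.

For nonnegative numbers, $\min(a,b_1+b_2+b_3)\le\sum_i\min(a,b_i)$. Steps 1–4 therefore give $\Delta^*\ge R/(CA)$. ∎

*Remark.* Steps 1 and 2 use neither validity nor the constraint on $\Delta^+$. By Lemma 1, the threshold $Q_\alpha(\tilde s_1,\dots,\tilde s_{n+N})$ has gap at most $\epsilon+2\sqrt{\alpha/(n+N)}$. Together with (6), this gives the rate without validity stated after Theorem 4.

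### B.5 Proof of Theorem 5

*Lower bounds.* Let $\zeta=\mathbf 1\{S>\tau_0\}-\mathbb P(S>\tau_0\mid x)$, and define $dP_\theta=(1+\theta\zeta)\,dP$ for $0<\theta<1$. This distribution has the same input law as $P$, and $P_\theta(S\le\tau_0)=1-\alpha-\theta\sigma^2$.

Let $T=(F_S(\hat\tau)-1+\alpha)_+$, with $F_S$ computed under $P$. Since $dP_\theta/dP\le1+\theta$, the coverage of $\hat\tau$ under $P_\theta$ is at most $1-\alpha-\theta\sigma^2+(1+\theta)T$. Validity therefore gives

$$\frac{\theta\sigma^2}{1+\theta}\le\mathbb E[T\mathcal L],\qquad\mathcal L=\prod_{i=1}^n(1+\theta\zeta_i).\tag{10}$$

Take $r=\log n$ and $\theta=1/(\sigma\sqrt{n\log n})$. The variable $\zeta$ is centered, has variance $\sigma^2$, and is bounded by $1$. Hence

$$\mathbb E\mathcal L^r\le(\mathbb Ee^{r\theta\zeta})^n\le\exp\big(n\sigma^2(e^{r\theta}-1-r\theta)\big)=e^{r(1/2+o(1))}.$$

By Hölder's inequality and $T\le1$, the right side of (10) is at most $(\mathbb ET)^{1-1/r}e^{1/2+o(1)}$. Since $(\theta\sigma^2)^{1/(r-1)}\to e^{-1/2}$,

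$$\Delta_P\ge\mathbb ET\ge\big(\theta\sigma^2e^{-1/2+o(1)}\big)^{r/(r-1)}=\frac{(1+o(1))\,\sigma}{e\sqrt{n\log n}}.$$

For the root-mean-square bound, take $\theta=1/(\sigma\sqrt n)$ in (10). Then $\mathbb E\mathcal L^2=(1+1/n)^n\le e$, and the Cauchy–Schwarz inequality gives the claim.

*Upper bound.* Draw $\tilde S(x)$ from the conditional law of the score given $x$ under $P$. Fix $\gamma\in(0,1]$ and take

$$m=n-\lceil\sqrt n\rceil,\quad\beta=\frac\alpha2,\quad v=(1+\gamma)^3\sigma^2,\quad t=\frac{\log n}{\sqrt n},\quad\lambda=\frac1{1+\gamma}\sqrt{\frac{\log n}{nv}}.$$

Then $D=(1+o(1))\log n/(2+2\gamma)$, so $te^D\to0$. All of (3) holds for large $n$. By Theorem 1, the rule is then valid under every distribution.

Under $P$ we have $\mu=0$. The residuals have conditional second moment $w=\mathbb E[g(x,q)(1-g(x,q))\mid q]$. The map $z\mapsto z(1-z)$ is 1-Lipschitz on $[0,1]$, and $g$ is monotone in its second argument. Therefore

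$$|w-\sigma^2|\le\mathbb E\big[|g(x,q)-g(x,\tau_0)|\ \big|\ q\big]=|a-\alpha|.$$

By Markov's inequality, $w\le(1+\gamma)\sigma^2=v/(1+\gamma)^2$ except with probability $O(N^{-1/2})$. Lemma 2(b) gives $\mathbb E\pi\le b+o(1/n)+O(N^{-1/2})$. The last bracket in (7) tends to $\beta$, so

$$\Delta_P\le(1+o(1))\,b\beta+o(1/n)+O(N^{-1/2})=(1+o(1))\,\frac{(1+\gamma)^{7/2}\sigma}{e\sqrt{n\log n}}.$$

Letting $\gamma\to0$ sufficiently slowly completes the proof. ∎

### B.6 Proof of Proposition 6

Use the family of B.4 and take $P=P_{0,0}$. The derivation of (9) did not use $n\alpha\ge1$.

On the event that all $n$ observed labels are $0$, the law of the data under $P_{u,0}$ is at most its law under $P_{0,0}$. The complementary event has probability at most $nu$ under $P_{u,0}$. Hence $\mathbb E_{u,0}T\le\mathbb E_{0,0}T+\alpha nu$. By (9),

$$\Delta_P\ge\mathbb E_{0,0}T\ge\frac{\alpha u}{\alpha+u}-\alpha nu\ge u\Big(1-n\alpha-\frac u\alpha\Big).$$

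The choice $u=\alpha(1-n\alpha)/2$ gives the claim. ∎
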